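\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the Bose--Sen limit theorem\\ for sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_p$ be a real $p\times n$ matrix with independent entries, where $p/n\to y\in(0,\infty)$. Suppose that the truncated even moments of the entries, multiplied by $n$, converge uniformly to Riemann integrable profiles obeying a Carleman condition, and that the truncated odd moments and the discarded tails are small. Bose and Sen showed that $X_pX_p^T$ then has a limiting spectral distribution whose moments are sums over special symmetric partitions.

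We give a short proof based on two elementary lemmas. One builds a tree from a special symmetric partition by recording parities. The other is a single inequality which handles both truncation and concentration. No centring, induction on words or fourth moment estimate is needed. The convergence is almost sure even if the tail condition holds only in probability.
\end{abstract}

\noindent\textbf{Key words and phrases.} Sample covariance matrix, limiting spectral distribution, exploding moments, special symmetric partition, closed walks on trees, bounded differences.

\section{Introduction}\label{sec:intro}

For a real symmetric $p\times p$ random matrix $A$, list the eigenvalues as $\lambda_1,\ldots,\lambda_p$ and put
\[
\mu_A=\frac1p\sum_{i=1}^p\delta_{\lambda_i}.
\]
We call $\mu_A$ the \emph{empirical spectral distribution} (ESD) of $A$, and $\E\mu_A$ the \emph{expected} ESD (EESD). A weak limit of these measures as the dimension grows is a \emph{limiting spectral distribution} (LSD). This note concerns $S_p=X_pX_p^T$, where $X_p$ is a real $p\times n$ matrix with independent entries and $p/n\to y\in(0,\infty)$. The law of an entry may depend on $n$ and on its position.

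For iid centred entries scaled by $n^{-1/2}$, the LSD goes back to \citet{MP}. Other limits arise when moments beyond the second are also of order $1/n$, the case of \emph{exploding moments}. Symmetric matrices of this kind were studied by \citet{BG} and \citet{Zak}, and covariance matrices by \citet{BC} and \citet{Noiry}. \citet{BSSS} allowed the moments in a Wigner matrix to vary with position, and introduced special symmetric partitions to describe the limit. \citet{Pernici} simplified the description of these partitions and generalised their correspondence with closed walks on trees. The limit theorem for $S_p$ with position dependent moments is Theorem 2.1 of \citet{BS}; it appears again in \citet{BS2}. Its hypotheses are Assumption A and the tail condition \eqref{eq:tail} below.

We prove that theorem, moment formula included, in three short steps. Circuits are counted only once, to find the expected moments, and Lemma \ref{lem:tree} identifies the surviving ones with special symmetric partitions. The removal of the truncation and the almost sure convergence both follow from the inequality in Lemma \ref{lem:column}. Both lemmas are proved in full. Beyond them we use textbook probability, and no result about random matrices or partitions.

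Several ideas are borrowed. Discarding circuits that are not trees is Wigner's argument, and our use of it is closest to that of \citet{Noiry}. The correspondence in Lemma \ref{lem:tree} is due to \citet{BSSS} and \citet{Pernici}. We prove it by means of the classical embedding of a tree in a hypercube with one coordinate for each edge; see \citet{Djo}. Exposing independent columns one at a time is a standard way to concentrate the ESD; see \citet{EK}, \citet{GL} and \citet{BCC}. It is also the first step in the short proof of the Mar\v{c}enko--Pastur theorem by \citet{Yaskov}. Lemma \ref{lem:column} adds a Lipschitz estimate to the usual rank one bound for resolvents, as in Lemma 2.6 of \citet{SB}.

\section{Main results}\label{sec:main}

Write $[m]=\{1,\ldots,m\}$, with $[0]=\emptyset$, and let $\mathcal P(m)$ be the set of partitions of $[m]$. We regard a partition $\sigma$ as the set of its blocks, so $|\sigma|$ is their number.

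\begin{definition}[Special symmetric partition]\label{def:ss}
The set $SS(2k)$ consists of those $\sigma\in\mathcal P(2k)$ whose blocks all have even size and which have the following properties.
\begin{enumerate}
\item[(i)] The block with the largest minimum is a disjoint union of intervals of even size.
\item[(ii)] If $s<t$ are successive elements of a block, then every other block has an even number of elements strictly between $s$ and $t$, and half of these elements are odd.
\end{enumerate}
\end{definition}

\begin{definition}[Parity walk]
For $\sigma\in SS(2k)$ and $0\le t\le 2k$, let
\[
h_\sigma(t)=\{V\in\sigma:\ |V\cap[t]|\text{ is odd}\}.
\]
Let $T_\sigma$ be the simple graph with vertices $h_\sigma(t)$, $0\le t\le 2k$, and edges $\{h_\sigma(t-1),h_\sigma(t)\}$, $t\in[2k]$. A vertex is \emph{even} or \emph{odd} according to its cardinality.
\end{definition}

Step $t$ of this walk adds or removes the block containing $t$, so $h_\sigma(t)$ has the same parity as $t$. We show in Lemma \ref{lem:tree} that $T_\sigma$ is a tree with one edge for each block $V$. Denote the even end of that edge by $e(V)$ and the odd end by $o(V)$. Let $r(\sigma)+1$ be the number of even vertices.

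Throughout, $p=p(n)$, and the entries of $X_p$ are $x_{ij}=x_{ij,n}$. All the matrices are defined on one probability space. Nothing is assumed about their joint law for different $n$.

\medskip
\noindent\textbf{Assumption A.} There are levels $t_n\in[0,\infty]$ and bounded Riemann integrable functions $g_{2k,n}$ on $[0,1]^2$ such that, with $z_{ij}=x_{ij}\one_{\{|x_{ij}|\le t_n\}}$, the following hold.
\begin{enumerate}
\item[(i)] For every $k\ge1$,
\begin{align}
n\,\E z_{ij}^{2k}&=g_{2k,n}(i/p,j/n)&&\text{for all } i\in[p],\ j\in[n],\label{eq:even}\\
n^{\gamma}\max_{i,j}\big|\E z_{ij}^{2k-1}\big|&\longrightarrow0&&\text{for every }\gamma<1.\label{eq:odd}
\end{align}
\item[(ii)] For every $k\ge1$, $g_{2k,n}$ has a uniform limit $g_{2k}$ as $n\to\infty$.
\item[(iii)] With $M_{2k}=\sup|g_{2k}|$, $M_{2k-1}=0$ and $\alpha_{2k}=\sum_{\sigma\in\mathcal P(2k)}\prod_{V\in\sigma}M_{|V|}$, we have
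$\sum_{k\ge1}\alpha_{2k}^{-1/(2k)}=\infty$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the real $p\times n$ matrices $X_p$ have independent entries satisfying Assumption A, let $p/n\to y\in(0,\infty)$, and put $Z_p=(z_{ij})$.
\begin{enumerate}
\item[(a)] Almost surely, the ESD of $Z_pZ_p^T$ converges weakly to the unique probability measure $\mu$ on $[0,\infty)$ with moments
\begin{equation}\label{eq:moments}
\beta_k=\sum_{\sigma\in SS(2k)}y^{r(\sigma)}\int_{[0,1]^{|\sigma|+1}}\prod_{V\in\sigma}g_{|V|}\big(u_{e(V)},u_{o(V)}\big)\,du,\qquad k\ge1.
\end{equation}
Here $u$ has one coordinate for each vertex of $T_\sigma$.
\item[(b)] If in addition
\begin{equation}\label{eq:tail}
\Delta_n:=\frac1n\sum_{i,j}x_{ij}^2\one_{\{|x_{ij}|>t_n\}}\longrightarrow0\quad\text{in probability},
\end{equation}
then, almost surely, the ESD of $S_p=X_pX_p^T$ converges weakly to $\mu$.
\end{enumerate}
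\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \citet{BS}, where the almost sure conclusion in (b) is stated when $\Delta_n\to0$ almost surely. Formula \eqref{eq:moments} is their formula (5.11), with the row variable always written first. Indeed, $h_\sigma(\min V)$ is the first vertex of the walk to contain $V$. Hence $h_\sigma(0)$ and $h_\sigma(\min V)$, $V\in\sigma$, are distinct, and they exhaust the $|\sigma|+1$ vertices of $T_\sigma$. These are the \emph{generating vertices} of that paper, and $r(\sigma)+1$ counts the even ones.
\end{remark}

\begin{remark}
We have made two conventions of \citet{BS} explicit. First, they record the evenness of the blocks just after the definition. We include it in the definition, since $\{\{1\},\{2\},\{3,4\}\}$ satisfies (i) and (ii).

Second, they print \eqref{eq:odd} without the absolute value. Their proof uses it, and the theorem needs it. To see this, take $t_n=\infty$ and let all entries equal $-n^{-1/2}$, except that $x_{11}=\pm n^{-1/2}$ with a fair sign. The largest odd moment of each order is then $0$, and the rest of Assumption A holds with $g_2\equiv1$ and $g_{2k}\equiv0$ for $k>1$. Thus $\beta_1=1$. But $X_p$ has rank at most two, so the LSD is $\delta_0$.
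\end{remark}

\section{Relation to existing results}\label{sec:relation}

Nothing in this section is used in the proof of Theorem \ref{thm:main}.

\subsection{The earlier proof}

Four parts of the argument in \citet{BS} disappear or become much shorter.
\begin{enumerate}
\item[(i)] They first centre the entries. We do not, because a circuit with a cycle loses a whole factor of $n$, and this absorbs the slack in \eqref{eq:odd} even for edges crossed only once.
\item[(ii)] They find the contributing words from Lemmas 3.1--3.3 of \citet{BSSS}, which proceed by deleting letters, and from a further induction that separates rows from columns. The parity walk produces the tree, with its row and column vertices, in one step.
\item[(iii)] They obtain almost sure convergence by counting quadruples of circuits. Here it follows from Lemma \ref{lem:column}, which involves no moments and so applies to $X_p$ as well as to $Z_p$.
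\item[(iv)] They remove the truncation with a L\'evy distance inequality. It contains the factor $\Tr Z_pZ_p^T$, so a separate strong law is needed. We use Lemma \ref{lem:column} again, and it has no such factor.
\end{enumerate}
The proof of \citet{Noiry} treats centred entries that are iid for each $n$. It counts pairs of circuits as well as single ones, and gives convergence in probability.

\subsection{IID entries}

Let $x_{ij}=\xi_{ij}/\sqrt n$, where the $\xi_{ij}$ are independent copies of a variable $\xi$ with mean $0$ and variance $1$. Take $t_n=1/\log n$ for $n\geq 2$. Then
\[
|\E z_{ij}|\le\frac1{nt_n},\qquad n\E z_{ij}^2\to1,\qquad n\E|z_{ij}|^m\le t_n^{m-2}\quad(m\ge3).
\]
So Assumption A holds with $g_2\equiv1$, $g_{2k}\equiv0$ for $k>1$, and $\alpha_{2k}=(2k-1)!!$. Also $\E\Delta_n=(p/n)\,\E\xi^2\one_{\{|\xi|>t_n\sqrt n\}}\to0$. Theorem \ref{thm:main} therefore gives the almost sure convergence in the Mar\v{c}enko--Pastur theorem, with no appeal to a strong law.

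\subsection{Triangular arrays, sparse matrices and variance profiles}

Let $x_{ij}=\rho(i/p,j/n)\,\xi_{ij,n}$, where $\rho$ is bounded and Riemann integrable and the $\xi_{ij,n}$ are iid for each $n$ with all moments finite. Suppose that $n\E\xi_{11,n}^m\to C_m\in\mathbb R$ for every $m\ge1$, and that Assumption A(iii) holds with $C_{2k}$ in place of $M_{2k}$. Then the theorem applies with $t_n=\infty$ and $g_{2k}=C_{2k}\rho^{2k}$. Bernoulli variables with parameter $\lambda/n$ are an example, since then $C_m=\lambda$, and $|\mathcal P(2k)|\le(2k)^{2k}$.

\section{Circuits and words}\label{sec:circuits}

\noindent\textbf{Closed walks and words.} Let $\pi=(\pi(0),\ldots,\pi(2k))$, with $\pi(2k)=\pi(0)$, be a closed walk in a simple graph. Its step $t$ \emph{crosses} the edge $\{\pi(t-1),\pi(t)\}$. The \emph{word} of $\pi$ is the partition of $[2k]$ in which two steps share a block exactly when they cross the same edge.

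The vertices visited and the edges crossed form a connected graph, the \emph{graph of} $\pi$. If it has $b$ edges, then either it is a tree, with $b+1$ vertices, or it has at most $b$ vertices.

\medskip
\noindent\textbf{Equivalence.} Two closed walks $\pi,\pi'$ of length $2k$, possibly in different graphs, are \emph{equivalent} if
\[
\pi(s)=\pi(t)\iff\pi'(s)=\pi'(t)\qquad\text{for all }s,t.
\]
This says that one is obtained from the other by an injective relabelling of vertices. Equivalent walks have the same word and isomorphic graphs. For each $k$ there are finitely many classes.

\medskip
\noindent\textbf{Circuits.} Consider the complete bipartite graph whose two sides are the $p$ rows and the $n$ columns. A \emph{circuit} is a closed walk in this graph that starts at a row. If the edge $a$ joins row $i$ to column $j$, write $z_a=z_{ij}$, and let $m_a(\pi)$ be the number of times $\pi$ crosses $a$. Expanding the trace and using independence gives
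\begin{equation}\label{eq:trace}
\frac1p\E\Tr(Z_pZ_p^T)^k=\frac1p\sum_{\pi}\ \prod_{a}\E z_a^{m_a(\pi)},
\end{equation}
where $\pi$ runs over the circuits of length $2k$ and $a$ over the edges of the graph of $\pi$.

\section{Proofs}\label{sec:proofs}

The first lemma says that, up to equivalence, the closed walks whose graphs are trees are exactly the parity walks.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(a)] If $\sigma\in SS(2k)$, then $h_\sigma$ is a closed walk with word $\sigma$, and its graph $T_\sigma$ is a tree.
\item[(b)] If $\pi$ is a closed walk of length $2k$ whose graph is a tree, then its word $\sigma$ lies in $SS(2k)$, and $\pi$ is equivalent to $h_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The blocks have even size, so $h_\sigma(2k)=\emptyset=h_\sigma(0)$. If $s<t$ are successive elements of a block $V$, then $h_\sigma(s)=h_\sigma(t-1)$ by Definition \ref{def:ss}(ii). Steps $s$ and $t$ both change only the membership of $V$, so they cross the same edge. Thus all steps in $V$ cross one edge. Steps outside $V$ do not change the membership of $V$, so they cross other edges, and the word is $\sigma$. For the same reason, the edge of $V$ is the only one joining a vertex that contains $V$ to a vertex that does not. Hence deleting any edge disconnects $T_\sigma$, and $T_\sigma$ is a tree.

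(b) Deleting an edge cuts the tree into two parts, and the walk changes part exactly when it crosses that edge. Two vertices are equal if and only if no edge separates them. So for $s<t$,
\begin{equation}\label{eq:parity}
\pi(s)=\pi(t)\iff|V\cap\{s+1,\ldots,t\}|\text{ is even for every }V\in\sigma.
\end{equation}
Taking $s=0$ and $t=2k$ shows that the blocks have even size.

Let $s<t$ be successive elements of a block. These steps cross one edge in opposite directions, so $\pi(s)=\pi(t-1)$. By \eqref{eq:parity}, every block has an even number of elements strictly between $s$ and $t$. Summing over blocks shows that $t-s$ is odd. So the elements of every block alternate in parity, and Definition \ref{def:ss}(ii) follows.

Let $V$ be the block with the largest minimum. Step $\min V$ is the first crossing of its edge, so it reaches a vertex $w$ not visited before. Every other edge has been crossed by then, so none of them contains $w$. As $w\ne\pi(0)=\pi(2k)$, the block $V$ is the disjoint union of the pairs $\{t,t+1\}$ with $\pi(t)=w$. This gives Definition \ref{def:ss}(i), so $\sigma\in SS(2k)$. Finally, the right side of \eqref{eq:parity} says that $h_\sigma(s)=h_\sigma(t)$, so $\pi$ is equivalent to $h_\sigma$.
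\end{proof}

The second lemma is our only matrix inequality. For a real $p\times n$ matrix $A$, put
\[
\Phi(A)=\Tr(I+AA^T)^{-1}.
\]
We write $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{lem:column}
If $A$ and $B$ are real $p\times n$ matrices with columns $a_j$ and $b_j$, then
\[
|\Phi(A)-\Phi(B)|\le\sum_{j=1}^n\min\{1,\|a_j-b_j\|\}.
\]
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to vary one column $v$ and fix the others. Then $I+AA^T=G^{-1}+vv^T$, where $G$ is a fixed symmetric matrix with eigenvalues in $(0,1]$. Put $c=v^TGv$. Direct multiplication shows that the inverse is $G-Gvv^TG/(1+c)$ (the Sherman--Morrison formula). Hence
\[
\Phi(A)=\Tr G-q(v),\qquad q(v)=\frac{v^TG^2v}{1+v^TGv}.
\]
Since $G^2\le G$, we have $\|Gv\|^2\le c$, and so $0\le q\le1$. The eigenvalues of $G-q(v)I$ therefore lie in $[-1,1]$, and
\[
\|\nabla q(v)\|=\frac{2\,\|(G-q(v)I)Gv\|}{1+c}\le\frac{2\sqrt c}{1+c}\le1.
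\]
Thus $|q(v)-q(v')|\le\min\{1,\|v-v'\|\}$.
\end{proof}

We also need three standard facts. Below, $\nu_n$ and $\nu$ are probability measures on $[0,\infty)$, and $f_\theta(x)=(1+\theta^2x)^{-1}$ for $\theta>0$.
\begin{enumerate}
\item[(F1)] \emph{Method of moments.} Suppose $\int x^k\,d\nu_n\to\beta_k<\infty$ for all $k\ge1$, and $\sum_k\beta_k^{-1/(2k)}=\infty$. Then exactly one probability measure on $[0,\infty)$ has moments $\beta_k$, and $\nu_n$ converges weakly to it. This is the usual statement with Carleman's condition \citep[Appendix B]{BaiS}, applied to $\pm\sqrt{\xi_n}$, where $\xi_n$ has law $\nu_n$ and the sign is fair and independent.
\item[(F2)] \emph{Bounded differences} \citep{McD}. Let $F$ be a measurable real function of $n$ independent random vectors, which changes by at most $1$ when any one of them is changed. Then $\mathbb P(|F-\E F|\ge\lambda)\le2e^{-2\lambda^2/n}$ for all $\lambda>0$.
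\item[(F3)] \emph{Stieltjes continuity.} If $\int f_\theta\,d\nu_n\to\int f_\theta\,d\nu$ for all rational $\theta>0$, then $\nu_n\to\nu$ weakly. Indeed, $f_\theta$ vanishes at infinity, so every vague limit point of $(\nu_n)$ has the same Stieltjes transform as $\nu$ at the points $-\theta^{-2}$. By analytic continuation and inversion, that limit point is $\nu$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1: the EESD of $Z_pZ_p^T$.} Fix $k$ and put $\gamma=1-1/(4k)$. By Assumption A(i) and (ii), $|\E z_{ij}^m|=O(n^{-\gamma})$ uniformly in $i$, $j$ and $1\le m\le2k$.

Consider an equivalence class of circuits whose graph has $b$ edges and is not a tree. The graph has at most $b$ vertices, so the class contains $O(n^b)$ circuits. As $b\le2k$, its contribution to \eqref{eq:trace} is
\[
O\big(n^{-1+b-\gamma b}\big)=O\big(n^{-1/2}\big).
\]
The number of classes is bounded in $n$, so only the circuits whose graphs are trees matter.

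By Lemma \ref{lem:tree}, these circuits are exactly the walks $\varphi\circ h_\sigma$, each obtained once. Here $\sigma\in SS(2k)$, and $\varphi$ is an injective map sending the even vertices of $T_\sigma$ to rows and the odd vertices to columns. Fix $\sigma$ and write $b=|\sigma|$, $r=r(\sigma)$. By \eqref{eq:even}, the contribution of $\sigma$ to \eqref{eq:trace} is
\[
\Big(\frac pn\Big)^{r}\cdot\frac1{p^{r+1}n^{b-r}}\sum_{\varphi}\prod_{V\in\sigma}g_{|V|,n}\Big(\frac{\varphi(e(V))}p,\frac{\varphi(o(V))}n\Big).
\]
The summands are uniformly bounded, so admitting the $O(n^b)$ non-injective maps $\varphi$ changes this by $O(1/n)$. Replacing each $g_{|V|,n}$ by its uniform limit $g_{|V|}$ changes it by $o(1)$. What remains is $(p/n)^r$ times a Riemann sum for the integral in \eqref{eq:moments}. The integrand is Riemann integrable, since uniform limits and finite products preserve this property. Hence \eqref{eq:trace} tends to $\beta_k$.

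Since $r(\sigma)\le|\sigma|\le k$, we have $0\le\beta_k\le\max(1,y)^k\alpha_{2k}$. By Assumption A(iii) and (F1), the measure $\mu$ exists and is unique, and $\E\mu_{Z_pZ_p^T}\to\mu$ weakly. Now $\int f_\theta\,d\mu_{AA^T}=\Phi(\theta A)/p$ for every $p\times n$ matrix $A$, and $f_\theta$ is bounded and continuous on $[0,\infty)$. So for $A_p=Z_p$,
\begin{equation}\label{eq:mean}
\frac1p\E\Phi(\theta A_p)\longrightarrow\int f_\theta\,d\mu\qquad\text{for every }\theta>0.
\end{equation}

\medskip
\noindent\textbf{Step 2: removing the truncation.} By Lemma \ref{lem:column} and the Cauchy--Schwarz inequality,
\[
\frac1p\big|\Phi(\theta X_p)-\Phi(\theta Z_p)\big|\le\frac np\min\big\{1,\theta\sqrt{\Delta_n}\big\}.
\]
Under \eqref{eq:tail} the right side is bounded and tends to $0$ in probability, so its expectation tends to $0$. In that case \eqref{eq:mean} holds for $A_p=X_p$ too.

\medskip
\noindent\textbf{Step 3: almost sure convergence.} Take $A_p=Z_p$ for part (a), and $A_p=X_p$ for part (b). The columns of $A_p$ are independent. By Lemma \ref{lem:column}, changing one of them changes $\Phi(\theta A_p)$ by at most $1$. So (F2) gives, for every $\varepsilon>0$,
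\[
\mathbb P\big(|\Phi(\theta A_p)-\E\Phi(\theta A_p)|\ge\varepsilon p\big)\le2e^{-2\varepsilon^2p^2/n}.
\]
This is summable in $n$, because $p/n\to y>0$. By the Borel--Cantelli lemma and \eqref{eq:mean}, almost surely
\[
\int f_\theta\,d\mu_{A_pA_p^T}\longrightarrow\int f_\theta\,d\mu\qquad\text{for all rational }\theta>0.
\]
On this event $\mu_{A_pA_p^T}\to\mu$ weakly, by (F3). This proves (a) and (b).\qed

\end{document}
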